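# The Duality Gap for a Class of Nonconvex Obstacle Problems among Convex Bodies

Claude

*Autonomous unpublished manuscript*

We maximize $K\mapsto\int g\,dS_K$ among the convex subsets of a convex body $L\subset\mathbb R^n$, $n\ge2$, where $S_K$ is the surface area measure and $g\ge0$ is continuous. For convex functions of one variable, Carlier showed that the analogous problem is a linear program, whose value is certified by a convex majorant of the integrand. We prove that this duality is exact for all $g$ if and only if $n=2$, and that every obstacle has an integrand for which it fails by a factor at least $cn^{1/4}$. Ellipsoids show that this order is optimal. The worst factor never exceeds $en$, and is at least $cn/\log n$ for cubes. The main step shows that, for large $n$ and $k\le n/2$, the $k$-dimensional marginals of any isotropic log-concave measure satisfy on average Ball's Gaussian bound $Ck^{1/4}$ for the perimeter of convex sets.

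Keywords: Convexity constraint, duality, surface area measures, log-concave marginals

## 1. Introduction

Let $L\subset\mathbb R^n$, $n\ge2$, be a convex body (the obstacle). Let $g\geq0$ be continuous on the unit sphere, extended to $\mathbb R^n$ by positive homogeneity of degree one. We are interested in the problem:

$$J(L,g):=\max\Big\{\int g\,dS_K:\ K\subset L\text{ nonempty, compact and convex}\Big\}\tag{1}$$

where $S_K$ is the surface area measure of $K$, that is, the distribution of its outer normal. No convexity is assumed on $g$. To (1) we associate the dual problem:

$$D(L,g):=\inf\Big\{\int h\,dS_L:\ h:\mathbb R^n\to\mathbb R\text{ sublinear},\ h\ge g\Big\}.\tag{2}$$

The graph of a convex function $u$ contributes $\int g(\nabla u,-1)$ to the functional in (1). Thus (1) is an intrinsic form of the obstacle problems under a convexity constraint that arise from Newton's least resistance problem [3, 5].

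The inequality $J\le D$ always holds. Its counterpart for functions is due to Lachand-Robert and Peletier [15]. For functions of one variable, Carlier [4] proved equality and deduced a necessary and sufficient optimality condition. The linear program of [4] later reappeared in information economics [8], where its duality has been extended to several variables [7]. That extension does not tell whether the linear program still describes the variational problem.

This question is measured by the *duality gap* $G(L):=\sup_{g\neq0}D(L,g)/J(L,g)$. We show that $G(L)=1$ if and only if $n=2$, and that, with an absolute constant $c>0$:

$$c\,n^{1/4}\le G(L)\le e\,n\quad\text{for every convex body }L\subset\mathbb R^n.\tag{3}$$

Hence no assumption on the obstacle can restore the one-dimensional theory, even up to a constant factor independent of $n$. Ellipsoids attain the lower bound up to a constant. Cubes attain the upper bound up to a factor of order $\log n$, which we do not know how to remove.

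The lower bound comes from a result of independent interest. Ball [1] proved that convex sets in $\mathbb R^k$ have Gaussian perimeter at most $4k^{1/4}$, and Nazarov [18] that this order is sharp. For general isotropic log-concave measures on $\mathbb R^k$, the optimal bound has order $k$ (Eskenazis, Giannopoulos and Tziotziou [11]). We prove that Ball's order is recovered by a random marginal of any such measure in high dimension, as soon as half of the dimensions are integrated out. Gaussian approximation of marginals [10] reaches only dimensions up to a small power of $n$.

Section 2 reduces the lower bound to an estimate for the Laplacian of a marginal, which is established in Section 3. Section 4 contains the results on $G(L)$ for arbitrary obstacles. Ellipsoids, cubes and the role of boundary conditions are treated in Section 5.

## 2. Reformulation of the problem

The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_r$ depends only on $r$. A convex body is a compact convex set with nonempty interior. We write $|L|$ for the volume, $h_M$ for the support function of $M$, and $P_F$ for the orthogonal projection on a subspace $F$.

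### 2.1. Preliminaries

We use the following facts from [19]. The measure $S_K$ has barycenter $0$ and depends weakly continuously on $K$, so that (1) has a solution. A set of dimension $n-1$ is counted with both of its sides. The mixed volume $\frac1n\int h_M\,dS_K$ is nondecreasing in $K$, which gives $J\le D$. For an invertible linear map $T$, one has $\int g\,dS_{TK}=|\det T|\int g\circ T^{-\top}dS_K$, so that $G$ is an affine invariant.

**Lemma 2.1.** *Let $g\ge0$ be finite and upper semicontinuous on the sphere. Then $D(L,g)\le G(L)J(L,g)$, and $J(L,g)$ is the supremum of $\int g\,dS_K$ over convex bodies $K\subset L$.*

*Proof.* Take continuous $g_j\downarrow g$ and maximizers $K_j$ for $g_j$. We may assume that $K_j\to K$. For every $i$, one has $\lim_jJ(L,g_j)\le\int g_i\,dS_K$, whence $\lim_jJ(L,g_j)\le J(L,g)$. Since $D(L,g)\le D(L,g_j)\le G(L)J(L,g_j)$, the first claim follows.

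If $K$ lies in a hyperplane, thin slabs of $L$ near a largest parallel section do at least as well as $K$ in the limit. This gives the second claim. □

As in [4], the value (2) is that of a linear program. Let $\mathcal B$ be the set of nonnegative measures $\nu$ on the sphere such that $\int h\,d\nu\le\int h\,dS_L$ for all sublinear $h$.

**Proposition 2.2.** *For continuous $g$, one has $D(L,g)=\max_{\nu\in\mathcal B}\int g\,d\nu$.*

*Proof.* The inequality $\ge$ is clear. Formula (2) defines a finite sublinear functional on all continuous functions on the sphere. By the Hahn–Banach theorem, it dominates a linear functional $\nu$ that agrees with it at $g$. Since $D(L,\cdot)\le0$ on nonpositive functions, $\nu$ is a nonnegative measure. Since $D(L,h)=\int h\,dS_L$ for sublinear $h$, it belongs to $\mathcal B$. □

### 2.2. Integrands supported by a subspace

For an upper semicontinuous log-concave probability density $\rho$ on a $k$-dimensional Euclidean space, define:

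$$\Gamma(\rho):=\sup_{K\text{ convex body}}\int_{\partial K}\rho\,d\mathcal H^{k-1},\qquad \|\Delta\rho\|:=\sup\Big\{\int\rho\,\Delta\varphi:\ \varphi\in C_c^\infty,\ |\varphi|\le1\Big\}.$$

We denote by $\|\nabla\rho\|$ the total variation of $\rho$.

Given a subspace $F$ of dimension $1\le k<n$, set $g_F(p):=|p|$ for $p\in F$ and $g_F(p):=0$ otherwise. The marginal on $F$ of the uniform probability on $L$ has density $\rho_F(y):=\mathcal H^{n-k}(L\cap(y+F^\perp))/|L|$.

**Lemma 2.3.** *One has $J(L,g_F)\le|L|\,\Gamma(\rho_F)$ and $D(L,g_F)\ge|L|\,\|\nabla\rho_F\|$.*

*Proof.* Let $K\subset L$ be a convex body. A point of $\partial K$ with a normal in $F$ projects into $\partial(P_FK)$. Therefore:

$$\int g_F\,dS_K\le\mathcal H^{n-1}\big(L\cap(\partial(P_FK)+F^\perp)\big)=|L|\int_{\partial(P_FK)}\rho_F.\tag{4}$$

Now let $h=h_M\ge g_F$. Then $P_FM$ contains the unit ball of $F$. For a smooth field $\Phi:F\to F$ with $|\Phi|\le1$, let $\Psi(y)$ be the point of least norm in $M\cap(\Phi(y)+F^\perp)$. Mollify both maps in $y$. The field $x\mapsto\Psi_\varepsilon(P_Fx)$ takes its values in $M$, and its divergence is $(\operatorname{div}\Phi_\varepsilon)(P_Fx)$. The divergence theorem gives:

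$$\int h\,dS_L\ge|L|\int_F\rho_F\operatorname{div}\Phi_\varepsilon.$$

Let $\varepsilon\to0$ and take the supremum over $\Phi$. □

The next lemma uses outer parallel sets, as Nazarov [18] does for the Gaussian measure.

**Lemma 2.4.** *For every $\rho$ as above, $\Gamma(\rho)^2\le2\|\Delta\rho\|$.*

*Proof.* Assume that $N:=\|\Delta\rho\|$ is finite. A mollification $\rho_\varepsilon$ satisfies $\int|\Delta\rho_\varepsilon|\le N$. Let $K$ be a smooth convex body, $K_t$ its outer parallel body at distance $t$, and $a(t):=\int_{\partial K_t}\rho_\varepsilon$. The mean curvature of $\partial K_t$ is nonnegative. Denoting the outer normal by $\theta$, we thus have:

$$a'(t)\ge\int_{\partial K_t}\nabla\rho_\varepsilon\cdot\theta=\int_{K_t}\Delta\rho_\varepsilon\ge-N.$$

Since $\int_0^\infty a\le1$, this yields $a(0)^2\le2N$. By approximation, the same holds for every convex body $K$.

The density $\rho$ is continuous on the interior $O$ of its support, so Fatou's lemma gives $\int_{O\cap\partial K}\rho\le\sqrt{2N}$. Apply this to $y_0+\lambda(K-y_0)$, with $y_0\in O$ and $0<\lambda<1$. If $\rho(y)>0$, the point $y_0+\lambda(y-y_0)$ lies in $O$, and $\rho$ is at least $\rho(y)^\lambda\rho(y_0)^{1-\lambda}$ there. Letting $\lambda\to1$, we get $\int_{\partial K}\rho\le\sqrt{2N}$. □

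## 3. The Laplacian of a random marginal

In this section, $X$ is a random vector in $\mathbb R^n$ with a log-concave density $f$. It is *isotropic*, meaning that it is centered with identity covariance. We write $\rho_F$ for the upper semicontinuous density of $P_FX$.

**Theorem 3.1.** *There are absolute constants $n_0$ and $C$ such that, if $n\ge n_0$, $1\le k\le n/2$ and $F$ is a uniformly distributed $k$-dimensional subspace, then:*

$$\mathbb E\,\|\Delta\rho_F\|\le C\sqrt k\qquad\text{and}\qquad\mathbb E\,\Gamma(\rho_F)\le Ck^{1/4}.$$

Both orders are attained by the Gaussian measure, by [18] and Lemma 2.4. Besides Prékopa's theorem that marginals of log-concave functions are log-concave, we use three known results.

* **(A)** One has $f\le C^n$. This is the slicing theorem of Klartag and Lehec [14], based on a bound of Guan. See [2] for the passage from bodies to measures.
* **(B)** One has $\mathbb E|X|^r\le C_rn^{r/2}$ for $r\geq1$ (Borell's lemma, see [2]).
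* **(C)** Suppose that $W$ has, on an affine subspace, a density equal to $e^{-|x|^2/2}$ times a log-concave function. Then $\mathbb Ee^{\lambda(u(W)-\mathbb Eu(W))}\le e^{\lambda^2/2}$ for every $1$-Lipschitz $u$ and every real $\lambda$ (see [17]).

The idea is to write $\Delta\rho/\rho$ as a sum of $k$ terms, to replace each of them by its Gaussian analogue, and to show that the resulting terms are almost uncorrelated. We borrow three devices: Gaussian localization [9], the second moment method for random projections [6], and the leave-one-out argument of the cavity method [20].

### 3.1. Conditional laws

Let $a_1,\dots,a_k$ have law $N(0,I/n)$ and let $\Xi$ have law $N(0,I)$, all of these and $X$ being independent. Set $Y_i:=a_i\cdot X$ and $Z:=X+\Xi$. For $S\subset\{1,\dots,k\}$, let $\mathcal F_S$ be generated by $Z$ and the pairs $(a_j,Y_j)$ with $j\notin S$. Define:

$$m_S:=\mathbb E[X|\mathcal F_S],\qquad W_S:=X-m_S,\qquad v_S:=\tfrac1n\mathbb E[|W_S|^2|\mathcal F_S].$$

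We use the subscripts $i$ and $ij$ for $S=\{i\}$ and $S=\{i,j\}$.

The vectors $a_i$, $i\in S$, are independent of $(X,\mathcal F_S)$. Given $\mathcal F_S$, the density of $X$ on $\{x:a_j\cdot x=Y_j\text{ for }j\notin S\}$ is proportional to $f(x)e^{-|Z-x|^2/2}$. Hence (C) applies conditionally. Below, $\|\cdot\|_r$ is the unconditional $L^r$ norm.

**Lemma 3.2.** *Let $W=W_S$ and $v=v_S$, and let $W'$ be a conditionally independent copy of $W$ given $\mathcal F_S$. Then $v\le1$ and, for $r\ge1$ and $n\ge8r$:*

$$\Big\|\frac{|W|^2}n-v\Big\|_r+\Big\|\frac{W\cdot W'}n\Big\|_r\le\frac{C_r}{\sqrt n},\qquad\Big\|\frac n{|W-W'|^2}\Big\|_r+\Big\|\frac1v\Big\|_r\le C_r.\tag{5}$$

*Proof.* Applying (C) to linear functions gives $v\le1$. Applying it to $|W|$, and to $W\cdot W'$ with $W'$ fixed, gives the first estimate.

For the second, fix the vectors $a_j$, $j\notin S$. Let $V$ be their orthogonal complement, which has dimension $\ell\ge n/2$. The vector $\zeta:=(Z,P_{V^\perp}X)$ has a density $p$ on a space of dimension $N\in[n,3n/2]$. By (A), the conditional density of $W$ on $V$ is at most $M:=C^n/p(\zeta)$.

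Let $\omega_\ell\le(2\pi e/\ell)^{\ell/2}$ be the volume of the unit ball of $V$. Then $\mathbb P(|W-W'|\le t\,|\,\mathcal F_S)\le M\omega_\ell t^\ell$. With $\delta:=2r/\ell\le1/2$, integration in $t$ yields:

$$\mathbb E\big[|W-W'|^{-2r}\,\big|\,\mathcal F_S\big]\le2(M\omega_\ell)^\delta\le C_r\,n^{-r}p(\zeta)^{-\delta}.$$

The weight $w(z):=(1+|z|/\sqrt n)^{-2n}$ on $\mathbb R^N$ satisfies $\int w\le N\omega_Nn^{N/2}\le C^n$. By the Cauchy–Schwarz and Jensen inequalities, and then by (B):

$$\mathbb E\,p(\zeta)^{-\delta}\le\Big(\int w\Big)^\delta\big(\mathbb E\,w(\zeta)^{-2\delta}\big)^{1/2}\le C_r\Big(\mathbb E\big(1+|\zeta|/\sqrt n\big)^{16r}\Big)^{1/2}\le C_r.$$

This bounds $n/|W-W'|^2$ in $L^r$. Since $2nv=\mathbb E[|W-W'|^2|\mathcal F_S]$, the bound on $1/v$ follows from Jensen's inequality. □

One additional observation changes the conditional mean by only a bounded amount.

**Lemma 3.3.** *For $i\ne j$, the vector $b:=m_i-m_{ij}$ satisfies $\mathbb Ee^{|b|^2/8}\le4$. Moreover, $\|v_i-v_{ij}\|_r\le C_r/\sqrt n$ for $r\geq1$ and $n\ge8r$.*

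*Proof.* Condition on $\mathcal F_{ij}$ and $a_j$, and write $W=W_{ij}$. Let $\sigma$ be the density of $a_j\cdot W$. Then $b=b(a_j\cdot W)$, where $b(t):=\mathbb E[W|a_j\cdot W=t]$. For $\lambda\in\mathbb R^n$, the function

$$\sigma_\lambda(t):=\sigma(t)\,\mathbb E[e^{\lambda\cdot W}|a_j\cdot W=t]$$

is log-concave by Prékopa's theorem. It satisfies $\sigma_\lambda\ge\sigma e^{\lambda\cdot b}$ and, by (C), $\int\sigma_\lambda\le e^{|\lambda|^2/2}$. Log-concavity gives:

$$\sqrt{\sigma_\lambda(t)}\int\sqrt{\sigma_\lambda}\le\int\sigma_\lambda\Big(\frac{t+s}2\Big)ds\le2e^{|\lambda|^2/2}.\tag{6}$$

Since $b$ is centered, one also has:

$$\int\sqrt{\sigma_\lambda}\ge\|\sigma\|_\infty^{-1/2}\,\mathbb Ee^{\lambda\cdot b/2}\ge\|\sigma\|_\infty^{-1/2}.$$

Hence $\sigma(t)e^{\lambda\cdot b(t)}\le4\|\sigma\|_\infty e^{|\lambda|^2}$. Choosing $\lambda=b(t)/2$, we obtain $e^{|b(t)|^2/8}\le2(\|\sigma\|_\infty/\sigma(t))^{1/2}$. Integrate against $\sigma$ and use (6) with $\lambda=0$. This proves the first claim.

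The second follows from the first, from (5) and from the identity:

$$v_i-v_{ij}=\mathbb E\Big[\frac{|W_{ij}|^2}n-v_{ij}\,\Big|\,\mathcal F_i\Big]-\frac{|b|^2}n.\qquad\square$$

### 3.2. One-dimensional projections

Set $H_v(t):=(t^2-v)/v^2$. The centered Gaussian density of variance $v$ solves $\sigma''=H_v\sigma$. Random projections almost solve the same equation.

**Lemma 3.4.** *There are absolute constants $q$ and $C$ with the following property. Let $W$ be a centered random vector in $\mathbb R^n$ with finite moments of all orders and $v:=\mathbb E|W|^2/n>0$. Let $W'$ be an independent copy, and set:*

$$(\alpha,\alpha',\tau,d):=\frac1{nv}\big(|W|^2,\ |W'|^2,\ W\cdot W',\ |W-W'|^2\big).$$

*For fixed $a$, let $\sigma_a$ be the law of $a\cdot W$. If $a$ has law $N(0,I/n)$, then:*

$$\mathbb E_a\|\sigma_a''-H_v\sigma_a\|_{L^1}^2\le\frac C{v^2}\,\mathbb E\Big[\big((\alpha-1)^2+(\alpha'-1)^2+\tau^2\big)\big(\alpha+\alpha'+d^{-1}\big)^q\Big].\tag{7}$$

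*Proof.* By scaling, we may assume that $v=1$. The distribution $T_a:=\sigma_a''-H_1\sigma_a$ has Fourier transform:

$$\widehat T_a(s)=-\mathbb E_W\,\chi(s,a\cdot W),\qquad\text{where }\chi(s,t):=(s^2+t^2-1)e^{-ist}.$$

By Plancherel's theorem and the Cauchy–Schwarz inequality with the weight $1+t^2$:

$$\|T_a\|_{L^1}^2\le\int\big(|\widehat T_a|^2+|\widehat T_a'|^2\big)ds,\tag{8}$$

and $T_a$ is an integrable function whenever the right-hand side is finite.

Given $W$ and $W'$, the pair $(t,t'):=(a\cdot W,a\cdot W')$ is centered Gaussian, with variances $\alpha,\alpha'$ and covariance $\tau$. The variance of $t-t'$ is $d=\alpha+\alpha'-2\tau$. Differentiating the characteristic function of this pair, we find a fixed polynomial $P$ such that, with $z:=(\alpha,\alpha',\tau)$:

$$\mathbb E_a\Big[\chi(s,t)\overline{\chi(s,t')}+\partial_s\chi(s,t)\overline{\partial_s\chi(s,t')}\Big]=P(s,z)\,e^{-ds^2/2}.$$

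Let $Q(z)$ be the integral of this expression over $s\in\mathbb R$. The function $Q$ is smooth on $\{d>0\}$. Set $\Lambda:=\alpha+\alpha'+d^{-1}$, and note that $\Lambda\ge\max(1,|\tau|)$. For a suitable absolute $q$, we therefore have:

$$\int|P(s,z)|\,e^{-ds^2/2}\,ds\le C\Lambda^q.\tag{9}$$

We may assume that the right-hand side of (7) is finite. Since $\Lambda$ is bounded near $z_0:=(1,1,0)$, it follows that $\mathbb E\Lambda^q<\infty$. Fubini's theorem and (8) then give $\mathbb E_a\|T_a\|_{L^1}^2\le\mathbb EQ(z)$.

At $z=z_0$, the variables $t,t'$ are independent standard Gaussians, and $\mathbb E\chi(s,t)=0$ for all $s$. Thus $Q(z_0)=0$. Using Taylor's formula near $z_0$ and (9) elsewhere, we get:

$$|Q(z)-\nabla Q(z_0)\cdot(z-z_0)|\le C|z-z_0|^2\Lambda^q.$$

Since $\mathbb Ez=z_0$, the linear term has mean zero, which proves (7). □

### 3.3. Proof of Theorem 3.1

Only finitely many absolute exponents $r$ are used below, and we take $n_0$ larger than $8r$ for all of them. Define:

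$$\psi_i:=H_{v_i}(a_i\cdot W_i).$$

Given $X$ and $\mathcal F_i$, the variable $a_i\cdot W_i$ is centered Gaussian with variance $|W_i|^2/n$. By (5), it follows that $\|\psi_i\|_2\le C$ and $\mathbb E[\psi_i|\mathcal F_i]=0$.

*Step 1: the $\psi_i$ are almost uncorrelated.* Fix $i\ne j$ and set:

$$\psi_i^0:=H_{v_{ij}}(a_i\cdot W_{ij}),\qquad\psi_j^0:=H_{v_{ij}}(a_j\cdot W_{ij}).$$

Since $a_i\cdot W_{ij}=Y_i-a_i\cdot m_{ij}$, the variable $\psi_i^0$ is $\mathcal F_j$-measurable. Therefore $\mathbb E\psi_i^0\psi_j=0$, and likewise $\mathbb E\psi_i\psi_j^0=0$. Integrating first in $a_i$ and $a_j$, we also find:

$$\mathbb E\psi_i^0\psi_j^0=\mathbb E\Big[v_{ij}^{-4}\big(|W_{ij}|^2/n-v_{ij}\big)^2\Big]\ge0.$$

Consequently:

$$\mathbb E\psi_i\psi_j\le\mathbb E(\psi_i-\psi_i^0)(\psi_j-\psi_j^0).$$

Now $a_i\cdot W_{ij}-a_i\cdot W_i=a_i\cdot b$, where $b=m_i-m_{ij}$ is independent of $a_i$. By Lemma 3.3, both $a_i\cdot b$ and $v_i-v_{ij}$ have $L^r$ norm at most $C_r/\sqrt n$. For $v,v'\in(0,1]$, one has:

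$$|H_v(t)-H_{v'}(t')|\le C\,\frac{1+t^2+t'^2}{(vv')^2}\,\big(|t-t'|+|v-v'|\big).$$

Hölder's inequality and (5) then give $\|\psi_i-\psi_i^0\|_2\le C/\sqrt n$, and the same bound holds for $j$. We conclude that:

$$\mathbb E\Big(\sum_{i=1}^k\psi_i\Big)^2\le Ck+\frac{Ck^2}n\le Ck.\tag{10}$$

*Step 2: Gaussian matrices.* Let $A$ be the matrix with rows $a_i$, and let $\rho_A$ be the density of $Y=AX$ given $A$. Consider a measurable map $A\mapsto\varphi_A\in C_c^\infty(\mathbb R^k)$ taking finitely many values, with $|\varphi_A|\le1$.

Condition on $\mathcal F_i$ and $a_i$. Then $A$ and the coordinates $Y_j$, $j\ne i$, are fixed, and $Y_i$ is a fixed translate of $a_i\cdot W_i$. If $\sigma$ is the conditional law of $a_i\cdot W_i$, we thus have:

$$\big|\mathbb E\big[\partial_i^2\varphi_A(Y)-\varphi_A(Y)\psi_i\,\big|\,\mathcal F_i,a_i\big]\big|\le\|\sigma''-H_{v_i}\sigma\|_{L^1}.$$

Apply Lemma 3.4 conditionally on $\mathcal F_i$. By (5) and Hölder's inequality, the right-hand side of (7) has expectation at most $C/n$. Summing over $i$ and using (10), we obtain:

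$$\mathbb E\,\Delta\varphi_A(Y)\le\mathbb E\Big|\sum_i\psi_i\Big|+\frac{Ck}{\sqrt n}\le C\sqrt k.$$

The supremum defining $\|\Delta\rho_A\|$ can be restricted to a fixed countable family of test functions. Monotone convergence therefore gives $\mathbb E\|\Delta\rho_A\|\le C\sqrt k$.

*Step 3: orthogonal projections.* The row space $F$ of $A$ is uniformly distributed. Let $R$ be the restriction of $A$ to $F$, so that $Y=RP_FX$. If $\varphi\in C_c^\infty(F)$ and $|\varphi|\le1$, testing $\rho_A$ with $\varphi\circ R^{-1}$ gives:

$$\int_F\rho_F\operatorname{tr}\big((R^\top R)^{-1}\nabla^2\varphi\big)\le\|\Delta\rho_A\|.$$

By rotation invariance and the formula for the mean of an inverse Wishart matrix:

$$\mathbb E[(R^\top R)^{-1}|F]=\frac n{n-k-1}\,I_F.$$

Hence $\|\Delta\rho_F\|\le\mathbb E[\,\|\Delta\rho_A\|\,|F]$, which proves the first estimate of the theorem. The second follows from Lemma 2.4 and Jensen's inequality. □

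## 4. Duality

We now return to problem (1).

**Theorem 4.1.** *There is an absolute constant $c>0$ such that every convex body $L\subset\mathbb R^n$, $n\ge2$, satisfies $cn^{1/4}\le G(L)\le en$.*

*Proof.* By affine invariance, we may assume that the uniform probability on $L$ is isotropic.

Since $G\ge1$, it is enough to prove the lower bound for large $n$. Let $k:=\lfloor n/2\rfloor$. By Theorem 3.1, some $k$-dimensional subspace $F$ satisfies $\Gamma(\rho_F)\le Ck^{1/4}$.

On $F$, the field $y/\sqrt{1+|y|^2}$ has norm at most $1$ and divergence at least $(k-1)/\sqrt{1+|y|^2}$. Since $\int|y|^2\rho_F=k$, Jensen's inequality gives $\|\nabla\rho_F\|\ge(k-1)/\sqrt{k+1}$. Lemmas 2.1 and 2.3 yield:

$$G(L)\ge\frac{\|\nabla\rho_F\|}{\Gamma(\rho_F)}\ge cn^{1/4}.$$

For the upper bound, let $\lambda$ be the maximum of $g/h_L$ on the sphere, attained at $\theta$. Taking $h=\lambda h_L$ in (2) gives $D(L,g)\le\lambda n|L|$.

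By Grünbaum's inequality [12], a half-space containing the centroid of $L$ contains at least a fraction $1/e$ of its volume. Applying this to $\{\theta\cdot x\ge0\}$, we find a section of $L$ orthogonal to $\theta$ with area at least $|L|/(e\,h_L(\theta))$. This section is admissible in (1), so $J(L,g)\ge\lambda|L|/e$. □

In terms of measures, this shows how far the description of admissible gradient distributions in [4, Lemma 2.4] is from extending to higher dimensions.

**Corollary 4.2.** *For every convex body $L\subset\mathbb R^n$, $n\geq2$, there is $\nu\in\mathcal B$ with the following property. If $\nu\le\lambda\,\mathbb ES_K$ for some random compact convex set $K\subset L$, then $\lambda\ge cn^{1/4}$.*

*Proof.* Take $g\neq0$ with $D(L,g)\ge\frac12G(L)J(L,g)$, and let $\nu$ be optimal in Proposition 2.2. Then $D(L,g)=\int g\,d\nu\le\lambda J(L,g)$. □

The next result also covers small dimensions. Its planar part is the counterpart for closed curves of the duality in [4], and follows from classical arguments.

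**Theorem 4.3.** *A convex body $L\subset\mathbb R^n$, $n\ge2$, satisfies $G(L)=1$ if and only if $n=2$.*

*Proof.* Let $n=2$ and $\nu\in\mathcal B$. Testing with linear functions shows that $\nu$ is centered. In the plane, Minkowski's theorem says that the centered nonnegative measures are exactly the surface area measures of compact convex sets [19]. Thus $\nu=S_K$ for some $K$.

Since $\int h_M\,dS_K=\int h_K\,dS_M$ in the plane, we have $\int(h_L-h_K)\,d\sigma\ge0$ for every centered probability $\sigma$ on the circle. By the minimax theorem:

$$\max_{x\in\mathbb R^2}\ \min_{|\theta|=1}\big(h_L(\theta)-h_K(\theta)-x\cdot\theta\big)\ge0.$$

A translate of $K$ therefore lies in $L$, and Proposition 2.2 gives $D=J$.

Now let $n\ge3$. Choose a supporting hyperplane that meets $L$ at a single point $x_0$, and a direction $\xi$ parallel to it. Set $F:=\xi^\perp$, $\rho:=\rho_F$, $Q:=P_FL$ and $Q_t:=\{\rho\ge t\}$ for $0<t<\max\rho$. Each $Q_t$ is a convex body in $F$, and $Q_t\neq Q$ because $\rho(P_Fx_0)=0$.

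Write $\operatorname{Per}$ for the surface area in $F$. The coarea formula gives $\|\nabla\rho\|=\int\operatorname{Per}(Q_t)\,dt$. By (4) and Lemmas 2.1 and 2.3, it suffices to show that:

$$\limsup_j\int_{\partial K_j}\rho<\int\operatorname{Per}(Q_t)\,dt\tag{11}$$

whenever convex bodies $K_j\subset Q$ converge to a compact set $K$.

Suppose first that $K\ne Q$. For all small $t$, the set $K\cap Q_t$ is a proper subset of $Q_t$. Since $\dim F\ge2$, its surface area is strictly smaller. Moreover:

$$\int_{\partial K_j}\rho\le\int\operatorname{Per}(K_j\cap Q_t)\,dt,\qquad\limsup_j\operatorname{Per}(K_j\cap Q_t)\le\operatorname{Per}(K\cap Q_t).$$

The integrands are bounded by $\operatorname{Per}(Q)$, so (11) follows from Fatou's lemma.

Suppose next that $K=Q$. By upper semicontinuity of $\rho$, the left-hand side of (11) is at most $\int_{\partial Q}\rho=\int\mathcal H^{n-2}(\partial Q\cap Q_t)\,dt$. The set $\partial Q\cap Q_t$ lies in $\partial Q_t$ and misses its nonempty relatively open part $\partial Q_t\cap\operatorname{int}Q$. This proves (11) again. □

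## 5. Applications and examples

### 5.1. Ellipsoids

For ellipsoids, the dual problem determines the value of (1) as accurately as Theorem 4.1 allows. The proof combines Nazarov's random polyhedra [18] with the second moment of a Gaussian mixture, which is familiar in signal detection [13].

**Proposition 5.1.** *Every ellipsoid $L\subset\mathbb R^n$ satisfies $G(L)\le6e\,(n+1)^{1/4}$.*

*Proof.* We may assume that $L$ is the unit ball and, by approximation, that $g>0$ on the sphere. Let $\gamma$ be the standard Gaussian measure. The functions $Z_p(x):=e^{p\cdot x-|p|^2/2}$ satisfy $\int Z_pZ_q\,d\gamma=e^{p\cdot q}$.

For $b>0$, minimize $\iint e^{p\cdot q}\,d\nu(p)d\nu(q)$ among probabilities $\nu$ on the compact set $\{g=b\}$. The minimum is continuous in $b$ and tends to $1$ as $b\to0$. It tends to infinity with $b$, because all the moments $\iint(p\cdot q)^j$ are nonnegative and $\iint(p\cdot q)^2\ge\frac1n(\int|p|^2)^2$.

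Fix $b$ for which the minimum equals $2$, and let $\nu$ be a minimizer. Set $Z:=\int Z_p\,d\nu(p)$, so that $\int Z\,d\gamma=1$ and $\int Z^2d\gamma=2$.

Let us first construct a multiplier. The convex function $U(p):=\int e^{p\cdot q}d\nu(q)$ satisfies $U(0)=1$. Comparing $\nu$ with $(1-t)\nu+t\delta_p$ shows that $U\ge2$ on $\{g=b\}$. Let $h$ be $b$ times the gauge of $\{U\le2\}$. Convexity of $U$ gives $g\le h\le b(1+U)$.

Take $\varepsilon:=(n+1)^{-1/4}$. The Cauchy–Schwarz inequality in $L^2(\gamma)$, applied to $Z$ and $\int Z_{\varepsilon p}\,d\gamma(p)$, gives:

$$\int U(\varepsilon p)\,d\gamma(p)\le\sqrt2\,(1-\varepsilon^4)^{-n/4}\le2.$$

Set $\kappa:=(2\pi)^{-n/2}\int_0^\infty t^ne^{-t^2/2}dt$. By homogeneity of $h$:

$$\kappa D(L,g)\le\int h\,d\gamma=\frac1\varepsilon\int h(\varepsilon p)\,d\gamma(p)\le3b\,(n+1)^{1/4}.\tag{12}$$

Let us now construct a competitor. Take a Poisson process of points $(p,s)$ with intensity $\frac12d\nu(p)\,e^sds$, and let $K$ be the intersection of the half-spaces $\{\log Z_p\le s\}$. Only finitely many of these constraints are active on any bounded set. A given point $x$ satisfies all of them strictly with probability $e^{-Z(x)/2}$.

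Let $I(K)$ be the integral over $\partial K$ of $g$ at the outer normal, weighted by the Gaussian density. We set $I(K):=0$ if $K$ has empty interior. Mecke's formula [16] computes the expected sum of the contributions of the facets, by adding one point to the process and integrating against the intensity. Together with the coarea formula for $\log Z_p$, whose gradient is $p$, it gives:

$$\mathbb EI(K)\ge\frac12\int g(p)\int Z_p\,e^{-Z/2}\,d\gamma\,d\nu(p)=\frac b2\int Ze^{-Z/2}\,d\gamma\ge\frac b{2e}.$$

The last step is Jensen's inequality for the probability $Z\gamma$.

Finally, write $e^{-|x|^2/2}=\int_{|x|}^\infty te^{-t^2/2}dt$. The unweighted integral of $g$ over $\partial K\cap\{|x|<t\}$ is at most $t^{n-1}J(L,g)$. Hence $I(K)\le\kappa J(L,g)$, so that $b\le2e\kappa J(L,g)$. With (12), this proves the result. □

### 5.2. Cubes

**Proposition 5.2.** *For $n\ge3$, one has $G([0,1]^n)\ge cn/\log n$.*

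*Proof.* Let $L:=[0,1]^n$, $k:=\lceil\log n\rceil\geq2$ and $N:=\lfloor n/k\rfloor$. Let $p_1,\dots,p_N$ be the indicator vectors of disjoint blocks of $k$ coordinates. Define $g(tp_j):=t$ for $t\ge0$, and $g:=0$ off these rays. Every sublinear $h\ge g$ satisfies:

$$\int h\,dS_L\ge\sum_ih(e_i)\ge\sum_jh(p_j)\ge N.$$

Let $\sigma$ and $\Sigma$ be the density and the distribution function of a sum of $k$ independent uniform variables on $[0,1]$. By Brunn's theorem, $\sigma^{1/(k-1)}$ is concave on $[0,k]$. Hence $1-\Sigma(t)\ge\sigma(t)(k-t)/k$ on that interval. If $0\le k-t\le k/e^2$, one also has $\sigma(t)\le(k-t)^{k-1}/(k-1)!\le e^{2-k}$. In all cases:

$$\sigma(t)\le e^2\big(1-\Sigma(t)\big)+e^2/n.$$

For a convex body $K\subset L$, set $t_j:=h_K(p_j)$. Its face with normal $p_j$ lies in the part of $L$ where $p_j\cdot x=t_j$ and $p_l\cdot x\le t_l$ for all $l\ne j$. Therefore:

$$\int g\,dS_K\le\sum_j\sigma(t_j)\prod_{l\ne j}\Sigma(t_l)\le2e^2,$$

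because the numbers $(1-\Sigma(t_j))\prod_{l\ne j}\Sigma(t_l)$ are probabilities of disjoint events. Lemma 2.1 gives $G(L)\ge N/(2e^2)$. □

### 5.3. A remark on boundary conditions

In [4], competitors also have prescribed boundary values. No such condition is imposed in (1), and the upper bounds above depend on its absence.

To see this, take $\underline u(x):=\max(|x_1|,|x_2|)-1$ on $[-1,1]^2$, and as integrand the indicator of the slope $p:=(1/2,1/2)$. Let $u\ge\underline u$ be convex and vanish on the boundary. If $\nabla u(x)=p$, then $u(1,1)=0$ gives $u(x)\le p\cdot x-1\le\underline u(x)$, which forces $x_1=x_2$. Thus every competitor has value zero.

On the other hand, every convex majorant $\psi$ of the integrand satisfies $\int\psi(\nabla\underline u)\ge\psi(e_1)+\psi(e_2)\ge2$. With prescribed boundary values and upper semicontinuous integrands, the ratio of the dual and primal values can therefore be infinite already for functions of two variables.
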